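\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\F}{\mathcal F}

\begin{document}

\title{Perfect graphs and optimal designs for individual coefficients in hierarchical response surface models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider homoscedastic multi-factor regression models in which each factor has an arbitrary marginal model with an intercept, and only a hierarchical family of interactions is present. The design problem for any individual coefficient is transformed into an extrapolation problem for a two-level factorial. If the interactions are the cliques of a perfect graph, we solve this problem explicitly. A weighted colouring of the graph assembles the marginal optimal designs into an optimal design, and the minimal variance equals that of the hardest complete submodel. This property characterises perfect graphs: for every other hierarchical family it fails for suitable straight-line marginals. In general the problem is NP-hard, but we construct designs with efficiency at least $4^{1-r}$ when no interaction involves more than $r$ factors. We also derive locally optimal designs for two classes of enzyme inhibition models with several substrates and inhibitors and log-normal errors.
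\end{abstract}

\section{Introduction}

The regression function
\begin{equation}\label{multi}
\eta(x)=\sum_{A\in\Delta}\theta_A x^A,\qquad x^A=\prod_{i\in A}x_i,
\end{equation}
is the standard description of an experiment with $k$ factors of which only some interact. Here $\Delta$ is a family of subsets of $[k]=\{1,\dots,k\}$ that is closed under taking subsets. A small example has the regression functions
\begin{equation}\label{path}
1,\ x_1,\ x_2,\ x_3,\ x_4,\ x_1x_2,\ x_2x_3,\ x_3x_4 .
\end{equation}
If the factors are concentrations or stresses, the design space often does not contain the origin, and estimating a coefficient involves an extrapolation.

For one factor, optimal designs for extrapolation and for individual coefficients go back to Hoel and Levine (1964) and Studden (1968). For several factors, Hoel (1965) solved the extrapolation problem for complete product models in two variables, and Studden (1971) solved it for the model containing all monomials up to a given degree. We refer to Bos et al.\ (2021) for more recent work, and to Escobar and Meeker (1995) and Shat and Schwabe (2021) for accelerated tests with several stresses. The construction of multi-factor designs from marginal ones is the subject of Schwabe (1996).

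Less is known when some terms are missing. Dette and R\"oder (1996, 1997) optimised over product designs. Schorning et al.\ (2017) observed that an enzyme inhibition model becomes an incomplete response surface model after a change of variables. They pointed out that explicit optimal designs were not available for such models, and treated the functions $xy,x^2y,xy^2$. Their design for the maximal velocity comes from an extrapolation problem on a line, along which the two factors are completely confounded.

In this paper we solve the design problem for all individual coefficients in a large class of incomplete models with any number of factors. We assume homoscedastic errors and a hierarchical interaction structure, and each $x_i$ in \eqref{multi} may be replaced by an arbitrary marginal model with an intercept. The idea is to confound the factors as far as the interactions allow. A lower bound for the variance is obtained by pretending that only the factors of one set $A\in\Delta$ are active. Our main result says that this bound is attained for all coefficients and all marginal models \emph{if and only if $\Delta$ is the family of cliques of a perfect graph}. In that case the optimal design is given by a weighted colouring of the graph. The class includes additive and complete models, all decomposable models (chordal graphs), and all models whose interactions are pairs joining two groups of factors (bipartite graphs). The efficiency of the best product design can be exponentially small in $k$.

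Outside this class the problem is NP-hard, even for the intercept in a model with two-factor interactions on $[1,2]^k$. We nevertheless give designs for all hierarchical models whose efficiency is bounded below in terms of the interaction order alone. Colourings of the interaction graph have been used to construct blocked factorial designs [see Godolphin (2019)], but we do not know of an earlier connection between perfect graphs and optimal variances.

Section \ref{sec2} describes the models, and Section \ref{sec3} reduces the problem to two levels per factor. The main results are in Section \ref{sec4}. Section \ref{sec5} treats enzyme inhibition models with the log-normal errors studied by Yousefi and M\"uller (2021). The model of Schorning et al.\ (2017) with additive errors has no intercept and is not covered here. The theorems are proved in Section \ref{sec6}.

\section{Hierarchical models}\label{sec2}

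Factor $i$ varies in a compact set $\mathcal X_i$. Its marginal model is spanned by linearly independent continuous functions $f_{i0}\equiv1,f_{i1},\dots,f_{id_i}$, where $d_i\ge1$. For $\alpha\in\prod_i\{0,\dots,d_i\}$ put
\[
f_\alpha(x)=\prod_{i=1}^kf_{i\alpha_i}(x_i),\qquad \supp\alpha=\{i:\alpha_i\ne0\}.
\]
A family $\Delta$ of subsets of $[k]$ is \emph{hierarchical} if it contains all singletons and is closed under taking subsets. We observe
\begin{equation}\label{model}
Y=\sum_{\supp\alpha\in\Delta}\theta_\alpha f_\alpha(x)+\varepsilon,\qquad x\in\mathcal X_1\times\dots\times\mathcal X_k,
\end{equation}
with uncorrelated centred errors of constant variance. Let $\F_\Delta$ be the space of regression functions in \eqref{model}, and write $\theta_\alpha(g)$ for the coefficient of $f_\alpha$ in $g$. For $B\in\Delta$, the \emph{complete submodel} $\F_B$ is spanned by the $f_\alpha$ with $\supp\alpha\subset B$.

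A design $\xi$ is a probability measure with finite support, and $M(\xi)=(\int f_\alpha f_\beta\,d\xi)_{\alpha,\beta}$ is its information matrix. The standardised variance for $\theta_\alpha$ is $v_\alpha(\xi)=e_\alpha^TM^-(\xi)e_\alpha$, with $v_\alpha(\xi)=\infty$ if $\theta_\alpha$ is not estimable. A design minimising $v_\alpha$ is \emph{optimal for $\theta_\alpha$}, and the efficiency of $\xi$ is $\min v_\alpha/v_\alpha(\xi)$. We also consider the \emph{effect} $\theta_B=(\theta_\alpha)_{\supp\alpha=B}$ and its information matrix $C_B(\xi)$. These quantities satisfy
\begin{equation}\label{var}
\begin{split}
1/v_\alpha(\xi)&=\min\Big\{\int g^2d\xi:\ g\in\F_\Delta,\ \theta_\alpha(g)=1\Big\},\\
t^TC_B(\xi)t&=\min\Big\{\int g^2d\xi:\ g\in\F_\Delta,\ \theta_B(g)=t\Big\}
\end{split}
\end{equation}
[see Pukelsheim (2006), Chapter 3].

Individual coefficients cover all products $\ell_1\otimes\dots\otimes\ell_k$ of marginal linear functionals that do not vanish on $\F_\Delta$. Indeed, $\F_\Delta$ does not depend on the marginal bases, and each $\ell_i$ is a multiple of a coordinate functional for a suitable basis starting with $1$. In particular, our results apply to predictions and mixed partial derivatives at arbitrary points.

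We use the theorem of Elfving (1952) in the following form. Let $\ell\ne0$ be a linear functional on a finite-dimensional space of continuous functions on a compact set. A finitely supported signed measure $\nu$ \emph{represents} $\ell$ if $\ell(g)=\int g\,d\nu$ for all $g$ in the space. The minimal variance for estimating $\ell$ is $\rho^2$, where
\begin{equation}\label{elf}
\rho=\max\{\ell(g):\|g\|_\infty\le1\}=\min\{\|\nu\|:\nu\text{ represents }\ell\}
\end{equation}
and $\|\nu\|$ is the total variation. If $\nu$ attains the minimum, then $|\nu|/\rho$ is an optimal design.

For the coefficient of $f_{ij}$ in the $i$th marginal model, let $\rho_{ij}$ be the value in \eqref{elf}. Let $\Psi_{ij}$ and $\nu_{ij}$ attain the maximum and the minimum, and put $\xi_{ij}=|\nu_{ij}|/\rho_{ij}$. The marginal intercepts play a special role, and we write
\[
z_i=\rho_{i0}\ge1 .
\]
Since $\nu_{i0}$ has total mass $1$ and total variation $z_i$, there are designs $\mu_i^{+},\mu_i^{-}$ on $\mathcal X_i$ with
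\begin{equation}\label{split}
\nu_{i0}=\frac{1+z_i}{2}\,\mu_i^{+}+\frac{1-z_i}{2}\,\mu_i^{-}.
\end{equation}
For a polynomial of degree $d$ on $[\underline x,\overline x]$ with $\underline x>0$ we have $z_i=T_d\big((\overline x+\underline x)/(\overline x-\underline x)\big)$, where $T_d$ is the Chebyshev polynomial. The designs $\mu_i^\pm$ are then the normalised restrictions of the Hoel--Levine design to alternate Chebyshev points. For $d=1$ they are the Dirac measures $\delta_{\underline x}$ and $\delta_{\overline x}$.

\section{A transformation to two-level models}\label{sec3}

Let $W\subset[k]$, and let $\Gamma$ be a non-empty family of subsets of $W$ closed under taking subsets. Consider the model with regression functions $u^A$, $A\in\Gamma$, on $\{-1,1\}^W$. A signed measure $\nu$ on this set represents extrapolation to $z=(z_i)_{i\in W}$ if
\begin{equation}\label{mom}
\int u^A\,d\nu(u)=z^A\qquad(A\in\Gamma).
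\end{equation}
We write $N(\Gamma,z)$ for the minimum of $\|\nu\|$ subject to \eqref{mom}. Clearly
\begin{equation}\label{triv}
N(\Gamma,z)\ge\max_{A\in\Gamma}z^A .
\end{equation}
A design $\tilde\xi$ on $\{-1,1\}^W$ is carried back to $\prod_{i\in W}\mathcal X_i$ by
\[
L(\tilde\xi)=\sum_u\tilde\xi(u)\bigotimes_{i\in W}\mu_i^{u_i}.
\]
Thus the level $u_i=\pm1$ is replaced by a setting drawn from $\mu_i^\pm$.

For $B\in\Delta$ the relevant family is
\[
\Delta_B=\{A\subset W:A\cup B\in\Delta\},\qquad W=[k]\setminus B .
\]
Let $\xi_B$ be the marginal of $\xi$ on the factors in $B$, and let $C_B^0(\xi_B)$ be the information matrix for $\theta_B$ in the complete submodel $\F_B$. For $B=\emptyset$ we have $\Delta_B=\Delta$ and $C_B^0=1$.

\begin{theorem}\label{red}
Let $\Delta$ be hierarchical, $B\in\Delta$ and $N=N(\Delta_B,z)$. Suppose that $\nu$ satisfies \eqref{mom} for $\Gamma=\Delta_B$, and put $\tau=L(|\nu|/\|\nu\|)$.
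\begin{enumerate}
\item[(1)] Every design $\xi$ satisfies, in the Loewner ordering,
\[
C_B(\xi)\le N^{-2}C_B^0(\xi_B),\qquad C_B(\xi_B\otimes\tau)\ge\|\nu\|^{-2}C_B^0(\xi_B).
\]
\item[(2)] If $\supp\alpha=B$, then $\min v_\alpha=N^2\prod_{i\in B}\rho_{i\alpha_i}^2$. The design $\big(\bigotimes_{i\in B}\xi_{i\alpha_i}\big)\otimes\tau$ has efficiency at least $N^2/\|\nu\|^2$ for $\theta_\alpha$.
\end{enumerate}
\end{theorem}

If $\|\nu\|=N$, then $\xi_B\otimes\tau$ is at least as good as $\xi$ for every monotone criterion of $C_B$. The design for the factors outside $B$ can therefore be chosen independently of the criterion.

\section{Optimal designs for individual coefficients}\label{sec4}

\subsection{Perfect interaction graphs}

The \emph{interaction graph} $G$ of $\Delta$ has vertex set $[k]$, and its edges are the two-element sets in $\Delta$. A \emph{clique} is a set of pairwise adjacent vertices, and a \emph{stable set} is a set of pairwise non-adjacent vertices. The graph is \emph{perfect} if the chromatic number of every induced subgraph equals the size of its largest clique.

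We need two known facts. The first is the weighted colouring theorem [see Lov\'asz (1972) and Gr\"otschel et al.\ (1988), Chapter 9]. In a perfect graph with non-negative vertex weights, the largest weight of a clique equals the minimum of $\sum_R\lambda_R$. Here the minimum is taken over numbers $\lambda_R\ge0$, indexed by the stable sets, such that $\sum_{R\ni i}\lambda_R$ is the weight of $i$ for every $i$. For rational weights a minimiser can be found in polynomial time. A basic solution of this linear programme has at most $k$ positive entries. Taking the weights $\log z_i$, we obtain stable sets $R_1,\dots,R_m$, $m\le k$, and numbers $\zeta_c>1$ with
\begin{equation}\label{col}
z_i=\prod_{c:\,i\in R_c}\zeta_c\quad(i\in[k]),\qquad \prod_{c=1}^m\zeta_c=\max_{A\text{ clique}}z^A .
\end{equation}
The second fact is that every imperfect graph has an induced subgraph which is an odd cycle of length at least five, or the complement of such a cycle [see Chudnovsky et al.\ (2006)].

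Given \eqref{col}, let $y_1,\dots,y_m$ be independent signs and define
\begin{equation}\label{des}
\Pr(y_c=\pm1)=\frac{\zeta_c\pm1}{2\zeta_c},\qquad u_i=\prod_{c:\,i\in R_c}y_c .
\end{equation}
We call the distribution of $u$ a \emph{colouring design}. It is a regular fractional factorial, in general with unequal weights.

\begin{theorem}\label{main}
For a hierarchical family $\Delta$ the following statements are equivalent.
\begin{enumerate}
\item[(a)] $\Delta$ is the family of all cliques of a perfect graph.
\item[(b)] $N(\Delta,z)=\max_{A\in\Delta}z^A$ for all $z\in[1,\infty)^k$.
\item[(c)] For some $t>1$, the identity in (b) holds for all $z\in\{1,t\}^k$.
\end{enumerate}
If (a) holds, every colouring design equals $|\nu|/\|\nu\|$ for a solution $\nu$ of \eqref{mom} with $\Gamma=\Delta$ and $\|\nu\|=N(\Delta,z)$.
\end{theorem}

By \eqref{elf}, statement (b) is a multivariate Chebyshev inequality. It says that a real polynomial of the form \eqref{multi} which is bounded by $1$ on $[-1,1]^k$ is bounded by $\max_{A\in\Delta}z^A$ at every $z\in[1,\infty)^k$. For the model \eqref{model} we obtain the following solution.

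\begin{corollary}\label{cor}
\begin{enumerate}
\item[(1)] Let $\Delta$ be the family of cliques of a perfect graph, and let $\supp\alpha=B\in\Delta$. Then
\begin{equation}\label{opt}
\min_\xi v_\alpha(\xi)=\max_{A\in\Delta,\ A\supset B}\ \prod_{i\in A}\rho_{i\alpha_i}^2 .
\end{equation}
Let $\tilde\xi$ be a colouring design for the subgraph induced by the vertices adjacent to every vertex of $B$, with $u_i=1$ for the remaining $i\notin B$. Then
\[
\xi^*=\Big(\bigotimes_{i\in B}\xi_{i\alpha_i}\Big)\otimes L(\tilde\xi)
\]
is optimal for $\theta_\alpha$. Moreover, $C_B(\xi)\le C_B(\xi_B\otimes L(\tilde\xi))$ for every design $\xi$.
\item[(2)] For every other hierarchical $\Delta$ there is a box on which the minimal variance for the intercept in \eqref{multi} strictly exceeds the right-hand side of \eqref{opt}.
\end{enumerate}
\end{corollary}

\textbf{Proof.} In (1), $\Delta_B$ is the family of cliques of the stated subgraph, which is perfect. Apply Theorems \ref{red} and \ref{main}, and note that $\rho_{i\alpha_i}=z_i$ for $i\notin B$. For (2), Theorem \ref{main} gives a vector $z$ with strict inequality in \eqref{triv}. The straight line on $[z_i-1,z_i+1]$ has $\rho_{i0}=z_i$, so Theorem \ref{red} gives the assertion. \hfill$\Box$

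\medskip
The product in \eqref{opt} is the minimal variance in the complete submodel $\F_A$. For a perfect graph, the parameters outside the hardest complete submodel therefore cost nothing.

As an example, consider the intercept in \eqref{path} on $[3,5]\times[1,3]^2\times[3,5]$. Here $z=(4,2,2,4)$, and \eqref{col} holds for the stable sets $\{1,3\},\{2,4\},\{1,4\}$ with $\zeta_1=\zeta_2=\zeta_3=2$. The resulting optimal design has variance $64$ and is given by
\[
\begin{array}{c|cccccccc}
x_1&3&5&3&5&5&3&5&3\\
x_2&1&1&3&1&3&1&3&3\\
x_3&1&3&1&1&3&3&1&3\\
x_4&3&3&5&5&5&5&3&3\\ \hline
64\times\text{weight}&27&9&9&9&3&3&3&1
\end{array}
\]

For comparison, take a product design whose marginals have finite intercept variances $v_i\ge z_i^2$. The $L^2$-representer of the $i$th marginal intercept is $1+g_i$, where $g_i$ has mean $0$ and variance $v_i-1$. The representer in $\F_\Delta$ is the orthogonal sum $\sum_{A\in\Delta}\prod_{i\in A}g_i$. Hence the best product design for the intercept has variance
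\[
\sum_{A\in\Delta}\prod_{i\in A}(z_i^2-1),
\]
which is $136$ in the example. For a perfect graph with $z_1=\dots=z_k\to\infty$, its efficiency tends to the reciprocal of the number of largest cliques. This limit is $3^{-k/3}$ for the complete multipartite graph with classes of size three.

\subsection{General interaction structures}

The next result solves some imperfect cases. It also shows that, unless $\mathrm P=\mathrm{NP}$, no formula computable in polynomial time covers all of them.

\begin{theorem}\label{hard}
Let $\Delta$ consist of the empty set, the vertices and the edges of a graph $G$ with $e\ge1$ edges.
\begin{enumerate}
\item[(1)] Suppose that $G$ is edge-transitive and that its largest cut has $e^*$ edges. If $z_1=\dots=z_k=t>1$, then $N(\Delta,z)=1+(t^2-1)e/e^*$.
\item[(2)] It is NP-hard to decide, for a given triangle-free graph $G$, whether some design on $[1,2]^k$ has variance at most $100$ for the intercept in \eqref{multi}.
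\end{enumerate}
\end{theorem}

The proof of (1) constructs an optimal design. It covers the model with all two-factor interactions, where $e^*=\lfloor k^2/4\rfloor$.

Efficient designs are available in general. We state the construction for any finite \emph{lower set} $\Lambda\subset\mathbb N_0^k$, that is, a set closed under decreasing coordinates. This also covers polynomial models that are not of the form \eqref{model}.

\begin{theorem}\label{liss}
Consider extrapolation to $z\in[1,\infty)^k$ in the model with monomials $x^\alpha$, $\alpha\in\Lambda$, on $[-1,1]^k$, where $\Lambda$ is a finite lower set. Write $z_i=\cosh\varphi_i$ with $\varphi_i\ge0$. Suppose that $\kappa=\max_{\alpha\in\Lambda}\sum_i\alpha_i\varphi_i$ is positive and is attained by a vector with $r$ non-zero entries. Put
\[
x^{(j)}=\Big(\cos\frac{j\pi\varphi_i}{\kappa}\Big)_{i=1}^k,\qquad
\omega_j=\frac{\kappa\tanh\kappa}{\kappa^2+\pi^2j^2}\qquad(j\in\mathbb Z).
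\]
Then $\sum_j\omega_j=1$, and every polynomial $p$ in the model satisfies
\begin{equation}\label{quad}
p(z)=\cosh\kappa\sum_{j\in\mathbb Z}(-1)^j\omega_j\,p(x^{(j)}).
\end{equation}
The measure $\sum_j\omega_j\delta_{x^{(j)}}$ has variance at most $\cosh^2\kappa$, and every design has variance at least $4^{1-r}\cosh^2\kappa$. In particular, this measure is optimal if $r=1$.
\end{theorem}

By Carath\'eodory's theorem, some design with finite support has the same information matrix. Formula \eqref{quad} is a quadrature form of the Duffin--Schaeffer bound for real functions of exponential type [see Boas (1954)]. The exponent $\kappa$ also appears in the Bernstein--Walsh theory of Bos and Levenberg (2018).

\begin{corollary}
Suppose that all sets in the hierarchical family $\Delta$ have at most $r$ elements. For every coefficient in \eqref{model}, Theorems \ref{red} and \ref{liss} yield a design with efficiency at least $4^{1-r}$.
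\end{corollary}

\textbf{Proof.} Let $\Lambda$ consist of the indicator vectors of the sets in $\Delta_B$. If $\kappa=0$, take $\nu=\delta_{(1,\dots,1)}$. Otherwise replace each point $x^{(j)}$ in \eqref{quad} by the distribution of independent signs with means $x^{(j)}_i$. This gives a solution of \eqref{mom} with $\|\nu\|\le\cosh\kappa\le2^{r-1}N(\Delta_B,z)$. Now apply Theorem \ref{red}(2). \hfill$\Box$

\section{Enzyme inhibition models with log-normal errors}\label{sec5}

Suppose that the observed velocity satisfies $\log Y=\log\eta+\varepsilon$ with homoscedastic normal errors. As usual, variances refer to the model linearised at a nominal parameter value, so the designs are locally optimal. The concentrations vary in non-degenerate compact intervals, and substrate concentrations are bounded away from zero.

\subsection{Non-competitive inhibition with possible couplings}

Put $s_i=K_i/S_i$ for a substrate with concentration $S_i$, and $s_i=I_i/K_i$ for an inhibitor with concentration $I_i$. With an unknown coupling constant $\gamma_A$ for each $A\in\Delta$ with $|A|\ge2$, the velocity is
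\begin{equation}\label{enz}
\eta=V\Big(\sum_{U\subset[k]}s^U\prod_{A\in\Delta,\ A\subset U,\ |A|\ge2}\gamma_A\Big)^{-1}.
\end{equation}
For one substrate and one inhibitor this is the mixed inhibition model, and $\gamma_{\{1,2\}}=1$ gives non-competitive inhibition. We use the coordinates $x_i=s_i/(1+s_i)\in[\underline x_i,\overline x_i]$, which are those of Schorning et al.\ (2017) up to a reflection. The parameters $\log V$, $\log K_i$ and $\log\gamma_A$ are indexed by $B=\emptyset$, $\{i\}$ and $A$, respectively.

\begin{corollary}
Let $\Delta$ be the family of cliques of a perfect graph, and let all $\gamma_A$ have nominal value $1$. The minimal variance for the parameter with index $B$ is
\[
\prod_{i\in B}\frac{4}{(\overline x_i-\underline x_i)^2}\ \max_{A\in\Delta_B}\prod_{i\in A}z_i^2,\qquad z_i=\frac{\overline x_i+\underline x_i}{\overline x_i-\underline x_i}.
\]
It is attained by the product of the uniform design on $\prod_{i\in B}\{\underline x_i,\overline x_i\}$ and the colouring design of Corollary \ref{cor}, where $u_i=1$ stands for $\underline x_i$ and $u_i=-1$ for $\overline x_i$.
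\end{corollary}

\textbf{Proof.} At the nominal value the sum in \eqref{enz} is $\prod_i(1+s_i)$. The partial derivatives of $\log\eta$ are therefore $1$, $\pm x_i$ and $-x^A$. Up to signs, the linearised model is \eqref{multi}, and Corollary \ref{cor} applies. \hfill$\Box$

\subsection{Rate laws with arbitrary parameters}

For a smaller class of graphs a related argument works at all parameter values. Now let $s_i=1/S_i$ or $s_i=I_i$, and consider the inverse polynomial [see Nelder (1966)]
\begin{equation}\label{rate}
1/\eta=P=\sum_{A\in\Delta}\vartheta_As^A,\qquad \vartheta_\emptyset=1/V>0,\quad\vartheta_A\ge0 .
\end{equation}
Up to a constant, the information matrix is that of a gamma model. For $D$- and $A$-optimal designs in such models we refer to Gaffke et al.\ (2019).

The \emph{join} of two graphs is their disjoint union together with all edges between them. Let $\mathcal G$ be the smallest class that contains all forests and is closed under disjoint unions and joins. Mixed inhibition by mutually exclusive inhibitors corresponds to a star, and a ping-pong mechanism with such inhibitors to a complete bipartite graph. Both belong to $\mathcal G$.

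For $s_i\in[\underline s_i,\overline s_i]$ define
\[
w_i=\overline s_i-\underline s_i,\quad a_i=\underline s_i/w_i,\quad x_i=s_i/w_i-a_i\in[0,1],\quad z_i=1+2a_i .
\]
Then $P=\sum_{B\in\Delta}\beta_Bx^B$ with $\beta_B\ge0$. Put $N_B=\max_{A\in\Delta_B}z^A$.

\begin{theorem}\label{all}
Let $\Delta$ be the family of cliques of a graph in $\mathcal G$, and let $D\in\Delta$. At every parameter value in \eqref{rate}, the minimal variance for $\vartheta_D$ is $\rho_D^2$, where
\[
\rho_D=\frac1{w^D}\sum_{B:\,B\cup D\in\Delta}\beta_B\,2^{|D\setminus B|}\,a^{B\setminus D}\,N_{B\cup D}.
\]
A locally optimal design is $P\,d\pi_D/\rho_D$, where $\pi_D$ is the measure \eqref{piD} on the vertices of the design space. This measure does not depend on the parameters.
\end{theorem}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
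\item Boas, R.~P. (1954). \emph{Entire Functions}. Academic Press.
\item Bos, L. and Levenberg, N. (2018). Bernstein--Walsh theory associated to convex bodies and applications to multivariate approximation theory. \emph{Comput. Methods Funct. Theory} 18, 361--388.
\item Bos, L., Levenberg, N. and Ortega-Cerd\`a, J. (2021). Optimal polynomial prediction measures and extremal polynomial growth. arXiv:1912.12462.
\item Chudnovsky, M., Robertson, N., Seymour, P. and Thomas, R. (2006). The strong perfect graph theorem. \emph{Ann. of Math.} 164, 51--229.
\item Dette, H. and R\"oder, I. (1996). Optimal product designs for multivariate regression with missing terms. \emph{Scand. J. Statist.} 23, 195--208.
\item Dette, H. and R\"oder, I. (1997). Optimal discrimination designs for multifactor experiments. \emph{Ann. Statist.} 25, 1161--1175.
\item Elfving, G. (1952). Optimum allocation in linear regression theory. \emph{Ann. Math. Statist.} 23, 255--262.
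\item Escobar, L.~A. and Meeker, W.~Q. (1995). Planning accelerated life tests with two or more experimental factors. \emph{Technometrics} 37, 411--427.
\item Gaffke, N., Idais, O. and Schwabe, R. (2019). Locally optimal designs for gamma models. \emph{J. Statist. Plann. Inference} 203, 199--214.
\item Garey, M.~R. and Johnson, D.~S. (1979). \emph{Computers and Intractability}. Freeman.
\item Godolphin, J. (2019). Construction of blocked factorial designs to estimate main effects and selected two-factor interactions. arXiv:1907.02373.
\item Gr\"otschel, M., Lov\'asz, L. and Schrijver, A. (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.
\item Hoel, P.~G. (1965). Optimum designs for polynomial extrapolation. \emph{Ann. Math. Statist.} 36, 1483--1493.
\item Hoel, P.~G. and Levine, A. (1964). Optimal spacing and weighting in polynomial prediction. \emph{Ann. Math. Statist.} 35, 1553--1560.
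\item Lov\'asz, L. (1972). Normal hypergraphs and the perfect graph conjecture. \emph{Discrete Math.} 2, 253--267.
\item Nelder, J.~A. (1966). Inverse polynomials, a useful group of multi-factor response functions. \emph{Biometrics} 22, 128--141.
\item Pukelsheim, F. (2006). \emph{Optimal Design of Experiments}. SIAM.
\item \v S\'amal, R. (2015). Cubical coloring: fractional covering by cuts and semidefinite programming. \emph{Discrete Math. Theor. Comput. Sci.} 17.
\item Schorning, K., Dette, H., Kettelhake, K. and M\"oller, T. (2017). Optimal designs for enzyme inhibition kinetic models. arXiv:1709.04952.
\item Schwabe, R. (1996). \emph{Optimum Designs for Multi-Factor Models}. Springer.
\item Shat, H. and Schwabe, R. (2021). Experimental designs for accelerated degradation tests based on linear mixed effects models. arXiv:2102.09446.
\item Studden, W.~J. (1968). Optimal designs on Tchebycheff points. \emph{Ann. Math. Statist.} 39, 1435--1447.
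\item Studden, W.~J. (1971). Optimal designs for multivariate polynomial extrapolation. \emph{Ann. Math. Statist.} 42, 828--832.
\item Yousefi, E. and M\"uller, W.~G. (2021). Impact of the error structure on the design and analysis of enzyme kinetic models. arXiv:2103.09563.
\end{list}}

\section{Appendix: Proofs}\label{sec6}

\subsection{Proof of Theorem \ref{red}}

\textbf{(1)} By \eqref{elf} there is a polynomial $p\in\operatorname{span}\{u^A:A\in\Delta_B\}$ with $p(z)=N$ and $|p|\le1$ on $\{-1,1\}^W$. Since $p$ is affine in each variable, the bound extends to $[-1,1]^W$. The function
\[
\Psi(x_W)=p\big((\Psi_{i0}(x_i))_{i\in W}\big)
\]
therefore satisfies $|\Psi|\le1$. The intercept of $\prod_{i\in A}\Psi_{i0}$ is $z^A$, so the intercept of $\Psi$ is $N$.

For $h\in\F_B$ put $g=h\Psi/N$. By the definition of $\Delta_B$ we have $g\in\F_\Delta$. Moreover,
\begin{equation}\label{up}
\theta_B(g)=\theta_B(h),\qquad\int g^2d\xi\le N^{-2}\int h^2d\xi_B .
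\end{equation}
Minimising over $h$ with $\theta_B(h)=t$ and using \eqref{var} gives the first inequality.

For the second inequality define $\sigma=\sum_u\nu(u)\bigotimes_{i\in W}\mu_i^{u_i}$. This signed measure has total mass $1$ and satisfies $|\sigma|\le\|\nu\|\tau$. Let $\beta$ be a multi-index with $\emptyset\ne A=\supp\beta\in\Delta_B$. For $i\in A$ consider the affine function
\[
\phi_i(u)=\frac{1+u}2\int f_{i\beta_i}\,d\mu_i^++\frac{1-u}2\int f_{i\beta_i}\,d\mu_i^- .
\]
By \eqref{split}, $\phi_i(z_i)$ is the intercept of $f_{i\beta_i}$, which is $0$. All subsets of $A$ belong to $\Delta_B$, so \eqref{mom} gives
\begin{equation}\label{kill}
\int f_\beta\,d\sigma=\int\prod_{i\in A}\phi_i(u_i)\,d\nu(u)=\prod_{i\in A}\phi_i(z_i)=0 .
\end{equation}

Now let $g\in\F_\Delta$, and define $h\in\F_B$ by $h(x_B)=\int g(x_B,x_W)\,d\sigma(x_W)$. A term $f_\alpha$ of $g$ whose support does not contain $B$ makes no contribution to $\theta_B(h)$. A term whose support strictly contains $B$ integrates to zero by \eqref{kill}. The terms with support $B$ are unchanged. Together with the Cauchy--Schwarz inequality, this shows
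\begin{equation}\label{low}
\theta_B(h)=\theta_B(g),\qquad\int h^2d\xi_B\le\|\nu\|^2\int g^2d(\xi_B\otimes\tau).
\end{equation}
Minimising over $g$ with $\theta_B(g)=t$ proves the second inequality.

\textbf{(2)} Let $v_\alpha^0$ be the variance in $\F_B$. From \eqref{var}, \eqref{up} and \eqref{low} we obtain
\[
v_\alpha(\xi)\ge N^2v_\alpha^0(\xi_B),\qquad v_\alpha(\xi_B\otimes\tau)\le\|\nu\|^2v_\alpha^0(\xi_B).
\]
In $\F_B$, the function $\prod_{i\in B}\Psi_{i\alpha_i}$ and the measure $\bigotimes_{i\in B}\nu_{i\alpha_i}$ give the same value $\prod_{i\in B}\rho_{i\alpha_i}$ on the two sides of \eqref{elf}. Hence $\bigotimes_{i\in B}\xi_{i\alpha_i}$ minimises $v^0_\alpha$, with value $\prod_{i\in B}\rho^2_{i\alpha_i}$. A choice of $\nu$ with $\|\nu\|=N$ gives the minimal variance, and the efficiency bound for general $\nu$ follows. \hfill$\Box$

\subsection{Proof of Theorem \ref{main}}

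Assume (a) and choose a colouring \eqref{col}. On $\{-1,1\}^m$ define
\[
\nu_0(y)=\prod_{c=1}^m\frac{1+\zeta_cy_c}{2}.
\]
Then $\int y^Cd\nu_0=\zeta^C$ for every $C\subset[m]$, and $\|\nu_0\|=\prod_c\zeta_c$. The measure $|\nu_0|/\|\nu_0\|$ is the distribution of $y$ in \eqref{des}. Let $\nu$ be the image of $\nu_0$ under the map $y\mapsto u$.

A clique $A$ meets each stable set in at most one vertex. With $C=\{c:R_c\cap A\ne\emptyset\}$ we therefore have both $u^A=y^C$ and $z^A=\zeta^C$. Thus $\nu$ satisfies \eqref{mom}, and \eqref{triv} and \eqref{col} give
\[
\max_{A\in\Delta}z^A\le N(\Delta,z)\le\|\nu\|\le\|\nu_0\|=\max_{A\in\Delta}z^A .
\]
This proves (b). Since $\|\nu\|=\|\nu_0\|$, no cancellation occurs in forming the image. So $|\nu|$ is the image of $|\nu_0|$, which proves the last assertion of the theorem.

Clearly (b) implies (c). Suppose that (c) holds and (a) fails. Then either some clique of $G$ is missing from $\Delta$, or $\Delta$ is the family of cliques of an imperfect graph. Hence there are an integer $r\ge2$ and a set $U\subset[k]$ of one of the following types.
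\begin{enumerate}
\item[(i)] $U\notin\Delta$, $|U|=r+1$, and all proper subsets of $U$ belong to $\Delta$.
\item[(ii)] $U$ induces an odd cycle of length at least five, and $r=2$.
\item[(iii)] $U$ induces the complement of a cycle of length $2r+1$, and all cliques in $U$ belong to $\Delta$.
\end{enumerate}
In each case $r$ is the largest size of a member of $\Delta$ contained in $U$. Put $z_i=t$ for $i\in U$ and $z_i=1$ otherwise. By (c), some solution $\nu$ of \eqref{mom} has $\|\nu\|=t^r$. If $A\in\Delta$, $A\subset U$ and $|A|=r$, then $\int u^Ad\nu=\|\nu\|$, which forces
\[
u^A=\operatorname{sign}\nu(u)\qquad\text{whenever }\nu(u)\ne0 .
\]
If two such sets have symmetric difference $\{i,j\}$, it follows that $u_i=u_j$ on the support of $\nu$.

In case (i), the sets $U\setminus\{i\}$ and $U\setminus\{j\}$ give $u_i=u_j$ for all $i,j\in U$. In the other cases label $U$ along the cycle. In case (ii), the sets $\{i-1,i\}$ and $\{i,i+1\}$ give $u_{i-1}=u_{i+1}$, and steps of length two reach every vertex of an odd cycle. In case (iii), the cliques
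\[
\{i,i+2,\dots,i+2r-2\},\qquad\{i+2,i+4,\dots,i+2r\}
\]
give $u_i=u_{i+2r}=u_{i-1}$.

In every case the coordinates in $U$ coincide on the support of $\nu$. For an edge $\{i,j\}\subset U$ we obtain
\[
t^2=\int u_iu_j\,d\nu=\int d\nu=1,
\]
a contradiction. \hfill$\Box$

\subsection{Proof of Theorem \ref{hard}}

A \emph{random cut} is a random vector $u\in\{-1,1\}^k$. It cuts the edge $\{i,j\}$ if $u_i\ne u_j$. The following lemma links the design problem to fractional coverings by cuts [see \v S\'amal (2015) for this notion].

\begin{lemma}\label{cut}
Let $z_1=\dots=z_k=t>1$ and $0<q\le1$. If some random cut cuts every edge with probability exactly $q$, then
\begin{equation}\label{cb}
N(\Delta,z)\le1+(t^2-1)/q .
\end{equation}
Conversely, \eqref{cb} implies that some random cut cuts every edge with probability at least $q$.
\end{lemma}

\textbf{Proof.} Let $\pi^-$ be the distribution of the given cut, symmetrised under $u\mapsto-u$. Put $b=(t^2-1)/(2q)$. As $1+b\ge(1+t^2)/2\ge t$, there is a distribution $\pi^+$ on $\pm(1,\dots,1)$ whose coordinates have mean $t/(1+b)$. The measure $\nu=(1+b)\pi^+-b\pi^-$ has total mass $1$ and satisfies $\int u_i\,d\nu=t$. For an edge $\{i,j\}$ we have $\int u_iu_j\,d\nu=1+2bq=t^2$. Since $\|\nu\|\le1+2b$, we obtain \eqref{cb}.

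Conversely, write a minimising measure as $\nu=(1+b)\pi^+-b\pi^-$, where $\pi^\pm$ are probability measures and $1+2b=N(\Delta,z)$. Integrating $(u_iu_j-1)/2$ gives, for every edge,
\[
\frac{t^2-1}2=b\,\pi^-(u_i\ne u_j)-(1+b)\,\pi^+(u_i\ne u_j)\le b\,\pi^-(u_i\ne u_j).
\]
By \eqref{cb}, $b\le(t^2-1)/(2q)$, so $\pi^-$ is the required random cut. \hfill$\Box$

\medskip
\textbf{(1)} Apply a uniformly chosen automorphism to a largest cut. Every edge is then cut with probability $e^*/e$. No random cut can cut every edge with a larger probability, because the expected number of cut edges is at most $e^*$. The two parts of Lemma \ref{cut} give the assertion.

\textbf{(2)} We reduce from $3$-colourability, which is NP-complete [see Garey and Johnson (1979)]. Given a graph $F$, define a graph $H$ with a vertex $o$ and vertices $(v,c)$, where $v$ is a vertex of $F$ and $c\in\mathbb Z_3$. Join $o$ to every $(v,c)$. Join $(v,c)$ to $(v,c')$ if $c\ne c'$, and to $(v',c)$ if $v$ and $v'$ are adjacent in $F$. For a random cut of $H$ let $E_{v,c}$ be the event $u_{(v,c)}=u_o$.

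Suppose that $\chi$ is a proper colouring of $F$ with values in $\mathbb Z_3$. Let $J$ be uniform on $\mathbb Z_3$, put $u_o=1$, and put $u_{(v,c)}=1$ exactly when $c=\chi(v)+J$. Each $E_{v,c}$ has probability $1/3$, and the events of adjacent vertices are disjoint. So every edge of $H$ is cut with probability exactly $2/3$.

Conversely, suppose that every edge of $H$ is cut with probability at least $2/3$. The edges at $o$ give $\Pr(E_{v,c})\le1/3$. The other edges then force these probabilities to equal $1/3$, and the events of adjacent vertices to be almost surely disjoint. For any outcome of positive probability, each $v$ therefore has exactly one $c$ for which $E_{v,c}$ occurs. This is a proper colouring of $F$.

Obtain $G$ from $H$ by replacing every edge with a path of three edges. Then $G$ is triangle-free. A cut of $H$ extends to $G$ as follows. If an edge of $H$ is cut, cut all three edges of its path. Otherwise cut two of them, chosen uniformly. So if $F$ is $3$-colourable, some random cut cuts every edge of $G$ with probability exactly $8/9$.

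On the other hand, an uncut edge of $H$ always has an uncut edge on its path. If every edge of $G$ is cut with probability at least $8/9$, then every edge of $H$ is cut with probability at least $2/3$, and $F$ is $3$-colourable.

On $[1,2]^k$ we have $z_i=3$. Lemma \ref{cut} with $t=3$ and $q=8/9$ shows that $N(\Delta,z)\le10$ if and only if $F$ is $3$-colourable. By Theorem \ref{red}, the minimal variance is $N(\Delta,z)^2$. \hfill$\Box$

\subsection{Proof of Theorem \ref{liss}}

The Fourier series of $\cosh$ on $[-\kappa,\kappa]$ converges absolutely and reads
\begin{equation}\label{four}
\cosh\lambda=\sum_{j\in\mathbb Z}(-1)^j\frac{\kappa\sinh\kappa}{\kappa^2+\pi^2j^2}\cos\frac{j\pi\lambda}{\kappa},\qquad|\lambda|\le\kappa .
\end{equation}
The choice $\lambda=\kappa$ gives $\sum_j\omega_j=1$.

Since $\Lambda$ is a lower set, the products $T_\alpha(x)=\prod_iT_{\alpha_i}(x_i)$, $\alpha\in\Lambda$, form a basis of the model. Fix $\alpha\in\Lambda$ and put $\lambda_\epsilon=\sum_i\epsilon_i\alpha_i\varphi_i$ for $\epsilon\in\{-1,1\}^k$. Then $|\lambda_\epsilon|\le\kappa$, and
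\[
T_\alpha(x^{(j)})=2^{-k}\sum_\epsilon\cos\frac{j\pi\lambda_\epsilon}{\kappa},\qquad T_\alpha(z)=2^{-k}\sum_\epsilon\cosh\lambda_\epsilon .
\]
Averaging \eqref{four} over the values $\lambda_\epsilon$ proves \eqref{quad} for $T_\alpha$, and hence for all $p$. The Cauchy--Schwarz inequality gives $p(z)^2\le\cosh^2\kappa\sum_j\omega_jp(x^{(j)})^2$, which is the upper bound for the variance.

Finally, let $\alpha$ attain $\kappa$ and have $r$ non-zero entries. At least a proportion $2^{1-r}$ of the vectors $\epsilon$ has $|\lambda_\epsilon|=\kappa$, so $T_\alpha(z)\ge2^{1-r}\cosh\kappa$. As $|T_\alpha|\le1$ on the cube, the lower bound follows from \eqref{elf}. \hfill$\Box$

\subsection{Proof of Theorem \ref{all}}

We first construct a pair of measures that is extremal for all cliques at once.

\begin{lemma}\label{univ}
For every graph in $\mathcal G$ and all $a_i\ge0$ there are non-negative measures $\pi^\pm$ on $\{0,1\}^k$ such that every clique $B$, including the empty one, satisfies
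\begin{equation}\label{U}
\int x^Bd(\pi^+-\pi^-)=(-a)^B,\qquad\int x^Bd(\pi^++\pi^-)=a^BN_B .
\end{equation}
\end{lemma}

\textbf{Proof.} Consider first a forest. Let $a_i^*$ be the largest $a_j$ among the neighbours of $i$, with $a_i^*=0$ if there are none. Then $N_{\{i\}}=1+2a_i^*$, and $N_{\{i,j\}}=1$ for every edge. Put $b=(N_\emptyset-1)/2$. Since $N_\emptyset\ge z_iN_{\{i\}}$,
\begin{equation}\label{room}
b\ge a_i+a_i^*+2a_ia_i^* .
\end{equation}
Condition \eqref{U} prescribes the following integrals, where $\{i,j\}$ is an edge:
\[
\begin{array}{c|ccc}
&1&x_i&x_ix_j\\ \hline
\pi^+&1+b&a_ia_i^*&a_ia_j\\
\pi^-&b&a_i(1+a_i^*)&0
\end{array}
\]
For each measure these values determine the margins at the vertices and a $2\times2$ table at every edge. The vertex margins are non-negative by \eqref{room}. The cells $(1,1)$, $(1,0)$ and $(0,1)$ are non-negative because $a_i^*\ge a_j$ and $a_j^*\ge a_i$. Averaging \eqref{room} for $i$ and $j$ gives
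\[
b\ge a_i(1+a_i^*)+a_j(1+a_j^*),
\]
so the cell $(0,0)$ is also non-negative for both measures. Consistent tables on a forest extend to a measure on $\{0,1\}^k$: normalise them, root every tree, and generate each coordinate from its conditional distribution given the parent. If $b=0$, take $\pi^-=0$.

Now suppose that $\pi_1^\pm$ and $\pi_2^\pm$ satisfy \eqref{U} for two graphs. For their join, $N_{B_1\cup B_2}$ is the product of the two corresponding values, and we take
\[
\pi^+=\pi_1^+\otimes\pi_2^++\pi_1^-\otimes\pi_2^-,\qquad\pi^-=\pi_1^+\otimes\pi_2^-+\pi_1^-\otimes\pi_2^+ .
\]
For their disjoint union, $N_\emptyset$ is the larger of the two values, and $N_B$ is unchanged for $B\ne\emptyset$. Add the same multiple of $\delta_0$ to both measures of the pair with the smaller mass, so that the masses become $(N_\emptyset\pm1)/2$. This does not change the integrals for $B\ne\emptyset$. Then take for $\pi^\pm$ any measure with marginals $\pi_1^\pm$ and $\pi_2^\pm$. \hfill$\Box$

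\medskip
The linearised model consists of the functions $Q/P$ with $Q\in\operatorname{span}\{s^A:A\in\Delta\}$. Up to sign, the functional to be estimated is the coefficient $\ell(Q)$ of $s^D$ in $Q$. For $B\in\Delta$ we have $\ell(x^B)=(-a)^{B\setminus D}/w^D$ if $B\supset D$, and $\ell(x^B)=0$ otherwise.

Let $U$ be the set of vertices adjacent to every vertex of $D$. By induction on its construction, the class $\mathcal G$ is closed under induced subgraphs. Lemma \ref{univ} therefore gives measures $\pi^\pm$ on $\{0,1\}^U$. If $U=\emptyset$, they have masses $1$ and $0$. With all remaining coordinates fixed at $0$, define
\begin{align}
\sigma&=\frac1{w^D}\Big(\bigotimes_{i\in D}(\delta_1-\delta_0)\Big)\otimes(\pi^+-\pi^-)\otimes\delta_0,\notag\\
\pi_D&=\frac1{w^D}\Big(\bigotimes_{i\in D}(\delta_1+\delta_0)\Big)\otimes(\pi^++\pi^-)\otimes\delta_0 .\label{piD}
\end{align}
A clique $B$ satisfies $B\cup D\in\Delta$ exactly when $B\subset D\cup U$. The first identity in \eqref{U} gives $\ell(Q)=\int Q\,d\sigma$, and the second gives $\int P\,d\pi_D=\rho_D$. Thus $d\xi=P\,d\pi_D/\rho_D$ defines a design. Since $|\sigma|\le\pi_D$, the Cauchy--Schwarz inequality yields
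\[
\ell(Q)^2\le\rho_D^2\int(Q/P)^2d\xi ,
\]
so $\xi$ has variance at most $\rho_D^2$.

For the lower bound choose, for every $B$ with $B\cup D\in\Delta$, a set $A(B)\in\Delta_{B\cup D}$ with $z^{A(B)}=N_{B\cup D}$. Put
\[
Q=\sum_{B:\,B\cup D\in\Delta}(-1)^{|B\setminus D|}\beta_B\,x^B\prod_{i\in D\setminus B}(2x_i-1)\prod_{i\in A(B)}(1-2x_i).
\]
Each summand is multi-affine in the variables of the clique $B\cup D\cup A(B)$, so $Q/P$ belongs to the model. On $[0,1]^k$ the summand is bounded in absolute value by $\beta_Bx^B$, and hence $|Q/P|\le1$. Substituting $x_i=s_i/w_i-a_i$ gives $\ell(Q)=\rho_D$. By \eqref{elf}, every design has variance at least $\rho_D^2$. \hfill$\Box$

\end{document}
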